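# Flat Submanifolds Are Universal Approximators: An Analytic Nash–Kuiper Theorem in Dimension 2N

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Rosenberg and Sclaroff proposed to regularize a classifier by the total Riemannian curvature of its graph. We determine exactly when vanishing curvature places no restriction on shape. Every 1-Lipschitz map from a compact subset of $\mathbb R^N$ to $\mathbb R^{2N}$ is a uniform limit of real analytic isometric immersions. Every continuous estimator with $N$ features and $K\ge N$ outputs is a uniform limit of real analytic estimators whose graphs are exactly flat. Both thresholds are optimal. Earlier smooth approximation theorems need an ambient dimension quadratic in $N$, and in dimension $2N$ the equations are overdetermined once $N\ge4$. The proof treats the Ribaucour transformation as a control system driven by functions of one variable.

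**Keywords:** Curvature regularization, isometric immersion, Nash–Kuiper theorem, Ribaucour transformation, plug-in classifier

## 1. Introduction

We ask how much a submanifold is constrained by being intrinsically flat. Let $\mathcal X\subset\mathbb R^N$ be a compact feature space, and let $f:\mathcal X\to[0,1]^K$ estimate the conditional probabilities of $K$ labels. Its graph $\mathrm{gr}(f)\subset\mathbb R^{N+K}$ inherits a metric, with Riemann tensor $\mathcal R_f$. Bai, Rosenberg and Sclaroff (2015) introduced the penalty
$$\mathcal P_G(f)=\int_{\mathrm{gr}(f)}|\mathcal R_f|^2\,d\mathrm{vol}$$
on the premise that an overfitted estimator must have a curved graph. Manifold learning makes a related assumption when it models data by an isometric image of a Euclidean domain (Donoho and Grimes, 2003). In both cases the first question is which shapes can be approximated at zero curvature.

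Classical geometry answers this at two extremes. In ambient dimension below $2N$, a flat $N$-dimensional submanifold is straight in some direction at every point. In ambient dimension somewhat above $N(N+1)/2$, the isometric immersion equations are underdetermined, and Nash's implicit function theorem makes their smooth solutions flexible. Between these extremes there are more equations than unknowns. Indeed, nondegenerate flat submanifolds of $\mathbb R^{2N}$ depend only on finitely many functions of two variables (Cartan, 1919). It would be natural to expect that they cannot follow an arbitrary function of $N$ variables.

We show that flexibility begins as soon as the classical obstruction ends:

1. The Nash–Kuiper approximation theorem for Euclidean domains holds with *real analytic* immersions in $\mathbb R^q$ if and only if $q\ge2N$ (Theorem 1).
2. Estimators with $\mathcal P_G(f)=0$ are uniformly dense if and only if $K\ge N$ (Theorem 2).
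3. For $K\ge N$, no weight on $\mathcal P_G$ prevents near-minimizers from reproducing the noise in the data term (Corollary 6).

Appendix A lists the notation. Appendix B proves the three steps on which Theorem 1 rests.

## 2. Related Work

Nash (1954) and Kuiper (1955) approximate short maps by $C^1$ isometric immersions. Convex integration improves the regularity to $C^{1,\alpha}$ with $\alpha<1$; see Conti et al. (2012), Lewicka (2025), Cao et al. (2026), and Lewicka and Li (2026). These methods do not produce $C^2$ immersions. Neither do the piecewise isometries of Brehm (1981).

The closest smooth result is due to Gromov (2022, Corollary 1.H), building on Gromov (1986). For a Euclidean domain it gives $C^\infty$ approximation when $q\ge N(N+1)/2+N+1$. His Theorem 1.I, for flat tori, uses the same dimension even though the metric may be rescaled. He remarks that methods for surfaces appear to give $q=4$ when $N=2$, and leaves open a comparable improvement in general. For arbitrary metrics his Conjecture 3.A proposes the bound $N(N+1)/2+1$. We reach $2N$ for the Euclidean metric, without his control of the extrinsic curvature, and we claim no priority in Theorem 1 for $N\le2$. The obstruction below $2N$ goes back to Tompkins (1939) and Chern and Kuiper (1952). Jerrard and Pakzad (2014) extend it to Sobolev maps.

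The identity in Lemma 3 is the vectorial Ribaucour transformation of Liu and Mañas (1998), written in indefinite signature. See also Ferapontov (2001), Dajczer et al. (2007), and, for constant curvature, Guimarães and Tojeiro (2017). Our loops are the commutator motions of control theory (Chow, 1939). Our circuits are the standard linearization of a polynomial by a triangular system (Valiant, 1979). The main new ingredient is Step 2, which keeps the transformed map immersed, at a fixed intrinsic size, however complicated the target is.

## 3. The Differential Geometric Construction

### 3.1. The approximation theorems

Let $\mathcal X\subset\mathbb R^N$ be compact with nonempty interior. Smooth maps on $\mathcal X$ are understood to be defined on a neighborhood of it. A map $G$ is an isometric immersion if $\partial_iG\cdot\partial_jG=\delta_{ij}$.

**Theorem 1** *If $q\ge2N$, every 1-Lipschitz map $F:\mathcal X\to\mathbb R^q$ is a uniform limit of real analytic isometric immersions. If $q<2N$, this fails even for smooth isometric immersions.*

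For convex $\mathcal X$ every isometric immersion is 1-Lipschitz, so for $q\ge 2N$ the theorem identifies their uniform closure.

**Theorem 2** *If $K\ge N$, every continuous map $\mathcal X\to[0,1]^K$ is a uniform limit of real analytic maps $f:\mathcal X\to(0,1)^K$ with $\mathcal R_f\equiv0$. If $K<N$, this fails even for smooth $f$.*

**Proof of the negative statements** At each point of a flat $N$-dimensional submanifold of codimension less than $N$, some tangent vector $v\ne0$ satisfies $\mathrm{II}(v,\cdot)=0$ (Chern and Kuiper, 1952). Choose a target whose first component is a constant minus $c|x-x_0|^2$ on a ball in $\mathcal X$ centered at $x_0$, with $c>0$ small. If $G$ is uniformly close to it, then $G^1+\frac c2|x-x_0|^2$ has an interior maximum. At that point $D^2G(v,v)\neq0$ for all $v\ne0$.

For an isometric immersion $\mathrm{II}=D^2G$, which is a contradiction. For the graph of $G$, the vector $\mathrm{II}(v,v)$ is the normal part of $(0,D^2G(v,v))$. It is nonzero because no nonzero vertical vector is tangent to a graph. ∎

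For the positive statements we translate the source and dilate source and target together, so that $\mathcal X\subset(0,1)^N$.

### 3.2. Exact solutions from one-variable controls

Let $q\ge2N$ and give $V=\mathbb R^N\times\mathbb R^q$ the form
$$\langle(y,z),(y',z')\rangle=z\cdot z'-y\cdot y'.$$
Norms always refer to the ordinary Euclidean structure. A map is isometric exactly when this form vanishes on the tangent spaces of its graph.

Let $T_1,\dots,T_N$ be the standard basis of the first factor, and choose orthonormal vectors $E_1,Q_1,\dots,E_N,Q_N$ in the second. The spaces $V_i=\mathrm{span}(T_i,E_i,Q_i)$ are mutually orthogonal. They contain the null vectors
$$X_i(\varphi)=T_i+\cos\varphi\,E_i+\sin\varphi\,Q_i,\qquad X_i^\pm=T_i\pm E_i,$$
and $\langle X_i^+,X_i^-\rangle=-2$.

A *system* consists of:

- a finite dimensional vector space $\mathcal E$ and a covector $\omega\in\mathcal E^*$;
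- a linear map $Z_0:\mathcal E\to V$ and a bilinear form $A_0$ on $\mathcal E$ with $A_0(v,v)=\frac12\langle Z_0v,Z_0v\rangle$;
- piecewise continuous controls $\varphi_i:[0,1]\to[0,\pi]$ and $\beta_i:[0,1]\to\mathcal E^*$, for $1\le i\le N$.

For $u\in[0,1]^N$ set
$$Z_i(u_i)=\int_0^{u_i}X_i(\varphi_i)\otimes\beta_i\,dt,\qquad Z=Z_0+\sum_iZ_i,$$
$$A(v,r)=A_0(v,r)+\sum_i\int_0^{u_i}\langle(Z_0+Z_i)v,\,dZ_i\,r\rangle. \tag{1}$$
The system is *regular* if $A$ is nondegenerate on $\ker\omega$ for every $u$. In that case define $\Lambda:V\to\ker\omega$ and the *frame* $U$ by
$$A(v,\Lambda X)=\langle Zv,X\rangle\quad(v\in\ker\omega),\qquad U=I-Z\Lambda.$$
If $\omega\ne0$, the *state* $r(u)$ is the unique vector with $\omega(r)=1$ and $A(v,r)=0$ for all $v\in\ker\omega$. The *position* is $\Psi=Zr$.

**Lemma 3** *The frame of a regular system is an isometry of $V$. If $\omega\neq0$, then wherever the controls are continuous,*
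$$\partial_i\Psi=H_i\,UX_i(\varphi_i),\qquad H_i=\beta_i(r). \tag{2}$$
*Thus $\langle\partial_i\Psi,\partial_j\Psi\rangle=0$ for all $i,j$, and $\Psi$ is an immersion where all $H_i>0$.*

**Proof** Orthogonality of the $V_i$ gives $(\partial_iA)(v,v')=\langle Zv,(\partial_iZ)v'\rangle$. Hence $A(v,v)=\frac12\langle Zv,Zv\rangle$ for all $u$. Taking $v=\Lambda X$ gives $2\langle Z\Lambda X,X\rangle=\langle Z\Lambda X,Z\Lambda X\rangle$, so $U$ is an isometry. Differentiating the state equations gives $\partial_ir=-H_i\Lambda X_i(\varphi_i)$, and (2) follows. ∎

The equations therefore hold for all controls of a regular system. The task is to steer $\Psi$ while keeping each $H_i$ positive. We also need to invert a component of $\Psi$.

**Lemma 4** *Let $y:[0,1]^N\to\mathbb R^N$ be analytic, with nonvanishing Jacobian and $|y(u)-u|<\varepsilon$. Then $y$ has an analytic inverse over $(\varepsilon,1-\varepsilon)^N$.*

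**Proof** The degree over each such point is one and the Jacobian has constant sign, so there is exactly one preimage. Apply the inverse function theorem. ∎

### 3.3. Loops and circuits

A *move* $[\pm,\beta]$ in direction $i$ is an interval on which $X_i(\varphi_i)=X_i^\pm$ and $\beta_i$ is constant with integral $\beta$. Its *speed* is the function $\beta(r(u))$ on the closed slab where $u_i$ lies in that interval. A system made of finitely many moves is *positive* if it is regular and all its speeds are positive everywhere on their slabs.

For covectors $a,b$ and numbers $\tau,\theta\ge0$, a *loop* is the sequence
$$[+,\tau\omega-a],\quad[-,\tau\omega+b],\quad[+,\theta\omega+2a],\quad[-,\tau\om -b],\quad[+,\tau\omega-a],$$
where $\om=\omega$. Unless stated otherwise, $\theta=0$. Write $a\wedge b=a\otimes b-b\otimes a$.

**Lemma 5** *Let $\Delta$ be the increment of $Z_i$ since the start of a loop. At its end, $\Delta=(4\tau T_i+\theta X_i^+)\otimes\omega$. For $v\in\ker\omega$ and $r\in\mathcal E$,*
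$$\int\langle\Delta v,d\Delta\, r\rangle=4(a\wedge b)(v,r)-2\theta\,b(v)\omega(r).$$

**Proof** The first claim follows by adding the moves. The first and last moves contribute nothing to the integral. The other three contribute $2a(v)(\tau\omega+b)(r)$, $-2b(v)(\theta\omega+2a)(r)$ and $-2a(v)(\tau\omega-b)(r)$. ∎

A *circuit* has variables $\xi_1,\dots,\xi_S$. The first few are inputs, and each remaining one has an equation
$$(B\xi)_k:=\xi_k-\sum_{l<k}c_{kl}\xi_l=0.$$
A circuit can multiply its inputs by any matrix polynomial in $u$, in such a way that each nonconstant coefficient is a copy of a single $u_i$. To do so, build each monomial one factor at a time and then add.

Attach a multiplier $\zeta_k$ to each equation, regard all the $\xi_l$ and $\zeta_k$ as coordinate covectors, and put
$$\Sigma_c=\sum_k\zeta_k\wedge(B\xi)_k.$$
If $a=\alpha\xi_l$ and $b=\mu\zeta_k$, then adding $4a\wedge b$ to $\Sigma_c$ increases $c_{kl}$ by $4\alpha\mu$. In this way loops adjust coefficients.

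### 3.4. Approximation of short maps

Let $SO_0(V)$ be the identity component of the isometry group of $V$. Appendix B proves the following three statements.

**Step 1 (frames).** *Every continuous $U_0:[0,1]^N\to SO_0(V)$ is a uniform limit of frames of regular systems with $\omega=0$, made of moves with rational endpoints.*

**Step 2 (positions).** *Let $\Psi_0:[0,1]^N\to V$ be $C^1$, with $\partial_i\Psi_0=U_0T_i$ for such a $U_0$. Then $\Psi_0$ is a uniform limit of positions of positive systems.*

**Step 3 (smoothing).** *For a positive system, $(Z,A,U,\Psi)$ is a uniform limit of the corresponding data of regular systems with polynomial controls and all $H_i>0$.*

**Proof of Theorem 1** Extend $F$ to $\mathbb R^N$ by Kirszbraun's theorem, shrink it slightly, and mollify. Immersions are $C^1$ dense for $q\ge2N$, by Whitney's theorem. We may therefore assume that $F$ is a smooth immersion of $[0,1]^N$ with Lipschitz constant below some $\ell<1$. By the Nash–Kuiper theorem, such a map is a uniform limit of $C^1$ maps $F_1$ with $\partial_iF_1\cdot\partial_jF_1=\ell^2\delta_{ij}$. It suffices to approximate one $F_1$.

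Put $c=(1-\ell^2)^{-1/2}$ and $\Psi_0(u)=c\,(u,F_1(u))$. Then $\langle\partial_i\Psi_0,\partial_j\Psi_0\rangle=-\delta_{ij}$. The orthogonal complement of these vectors is a positive definite bundle over a cube, so it has a continuous orthonormal frame. This gives continuous isometries $U_0$ with $U_0T_i=\partial_i\Psi_0$. Their block on the first factor of $V$ is $cI$. After changing the sign of one normal vector if necessary, $U_0\in SO_0(V)$.

Steps 2 and 3 and Lemma 3 now give an analytic immersion $\Psi=c\,(y,z)$ with
$$|y(u)-u|<\varepsilon,\qquad|z-F_1|<\varepsilon,\qquad|dz|^2=|dy|^2.$$
A vector in the kernel of $dy$ would also lie in the kernel of $dz$, so $dy$ is invertible. By Lemma 4, for small $\varepsilon$ the map $G=z\circ y^{-1}$ is analytic near $\mathcal X$. It is isometric, and $|G-F_1|<2\varepsilon$. ∎

### 3.5. Graphs for multi-class classification

Theorem 1 does not preserve the property of being a graph. For graphs, however, the flat metric may be as large as we like, and this makes positivity easier to obtain.

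**Proof of Theorem 2** It suffices to approximate a polynomial $p:[0,1]^N\to\mathbb R^K$, since the original target can first be moved into $(0,1)^K$. Write points of $V$ as $(y,w,z)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^K$. Take the $Q_i$ as the basis of the $w$-factor and the $E_i$ in the $z$-factor.

Choose a circuit with input $\omega$ and output $g=p(u)\omega$, regarded as a vector in the $z$-factor. By adding unused variables, arrange that each $u_i$ has exactly $J\ge1$ copies. Let $\mathcal E$ be the space of all $(\xi,\zeta)$, and set
$$Z_0r=g,\qquad\bar A_u(r',r)=\tfrac12\langle g',g\rangle+\Sigma_{c(u)}(r',r),\qquad A_0=\bar A_{u=0}.$$
Testing $\bar A_u$ against multipliers gives the circuit equations, and the remaining tests determine $\zeta$ by back substitution. Hence $\bar A_u$ is nondegenerate on $\ker\omega$, and the associated state has $g=p(u)$. The associated frame is $I$, because zero input gives zero output.

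Divide each axis into $M$ equal intervals. In each interval of axis $i$, and for each copy $c_{kl}$ of $u_i$, run two loops with
$$(a,b)=\pm(8M)^{-1/2}(\xi_l,\zeta_k),\qquad\tau=\theta=M^{-1/3},$$
followed by the move $[-,2\tau\omega]$. By Lemma 5 the two terms $b\otimes\omega$ cancel, $c_{kl}$ increases by $1/M$, and $Z_i$ increases by $12\tau T_i\otimes\omega$.

Put $L=12\tau JM$. The range of $Z_0$ is orthogonal to the $T_i$. As $M\to\infty$ we therefore have, uniformly in $u$,
$$Z-L\sum_iu_iT_i\otimes\omega\to Z_0,\qquad A\to\bar A_u\ \text{ on }\ker\omega\times\mathcal E.$$
For large $M$ the system is regular with bounded state. Moreover $U\to I$ and $\Psi-(Lu,0,p(u))\to0$. Every speed is at least $M^{-1/3}-O(M^{-1/2})$, which is positive.

Fix a large $M$ and apply Step 3. For the resulting $\Psi=(y,w,z)$ put
$$x=L^{-1}y+\sqrt{1+L^{-2}}\,w,\qquad\tilde y=\sqrt{1+L^{-2}}\,y+L^{-1}w.$$
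Then $x$ is close to $u$, $z$ is close to $p(u)$, and
$$|dx|^2+|dz|^2=|d\tilde y|^2. \tag{3}$$
Before smoothing, the range of $Z$ has no $w$-component, and hence neither has the range of $U-I$. So (2) shows that the Jacobian matrix of $x$ is
$$\Big(L^{-1}(I+R_1)+\sqrt{1+L^{-2}}\,\big(\mathrm{diag}(\sin\varphi_i)+R_2\big)\Big)\,\mathrm{diag}(H_i),$$
where $\|R_1\|<\frac12$ and $R_2$ is as small as we wish for fixed $L$. Since $\sin\varphi_i\ge0$, the first factor has positive definite symmetric part. Lemma 4 applies, and $f=z\circ x^{-1}$ is analytic near $\mathcal X$ and close to $p$. Its graph is flat by (3). ∎

## 4. Consistency Analysis

Consider $m$ independent samples with conditional label probabilities $\eta_1,\dots,\eta_K$. Let $\nu_m(x)\in[0,1]^K$ list the label frequencies among the $k$ nearest neighbors of $x$. The data term of Bai et al. (2015) is $\mathcal P_D(f)=\int_{\mathcal X}|f-\nu_m|^2dx$, and the plug-in classifier is $\arg\max_jf^j$.

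**Corollary 6** *Let $K\ge N$.*

*(i) For every sample and every $\lambda\ge0$, the infimum of $\mathcal P_D+\lambda\mathcal P_G$ is zero. It remains zero under the constraint $\mathcal P_G=0$.*

*(ii) Let $k=1$, and suppose that the features have a density. Let $\lambda_m\ge0$ be arbitrary, and let estimators $f_m$ satisfy $\mathcal P_D(f_m)+\lambda_m\mathcal P_G(f_m)\le\varepsilon_m$, where $\varepsilon_m\to0$ is deterministic. Then their expected risk tends to $\mathbb E[1-\sum_j\eta_j^2]$. This exceeds the Bayes risk unless, almost surely, all nonzero $\eta_j$ are equal.*

**Proof** For (i), approximate $\nu_m$ in $L^2$ by a continuous map and apply Theorem 2.

For (ii), $|f_m-\nu_m|^2\ge\frac12$ wherever the plug-in classifier disagrees with the nearest neighbor rule. This set has Lebesgue measure at most $2\varepsilon_m$, so its probability tends to zero. The expected risk of the nearest neighbor rule has the stated limit (Cover and Hart, 1967; Devroye et al., 1996, Chapter 5). The Bayes risk is $\mathbb E[1-\max_j\eta_j]$. ∎

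This does not contradict the consistency analysis of Bai et al., which lets $k\to\infty$. It shows that for $K\ge N$ the neighbor average cannot be replaced by the curvature term. Their experiments use a volume penalty, to which the corollary does not apply.

## 5. Discussion

On compact Euclidean domains, smooth flat submanifolds pass from rigidity to full uniform flexibility at codimension $N$. Our construction gives no useful bound on their second derivatives, so it leaves room for regularizers that also control extrinsic curvature or volume. The maps in Theorem 1 need not be injective, and we have not treated closed flat manifolds. For $K<N$ we have studied only the zero set of $\mathcal P_G$. The uniform closure of its small sublevel sets is a separate question.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $V$, $\langle\cdot,\cdot\rangle$ | $\mathbb R^N\times\mathbb R^q$, with a form that is negative on the first factor |
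| $X_i^\pm$ | the null vectors $T_i\pm E_i$ |
| $\mathcal E$, $\omega$ | state space and normalizing covector |
| $Z$, $A$ | the linear map and bilinear form of a system, as in (1) |
| $r$, $\Psi$, $U$ | state, position and frame |
| $\xi$, $\zeta$ | circuit variables and multipliers |
| $B$, $\Sigma_c$ | the equations and the skew form of a circuit |

Primes mark the components of a test vector $r'$, never derivatives. In integrals such as (1), the two vectors are held fixed.

## Appendix B. Proofs of the Steps for Theorem 1

### B.1. Step 1

The map $U_0$ is homotopic to the constant $I$. Subdividing a homotopy writes it as a product of an even number $J$ of continuous maps near $I$. Negating each factor gives $U_0=R_1\cdots R_J$, with every $R_j$ near $-I$. The operators $S_j=(I-R_j)^{-1}-\frac12I$ are skew adjoint for $\langle\cdot,\cdot\rangle$.

On $V^J$ put $Cs=\sum_js_j$ and
$$\hat A_u(s',s)=\sum_j\langle s_j',(\tfrac12I+S_j)s_j\rangle+\sum_{j<l}\langle s_j',s_l\rangle.$$
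This form is nondegenerate, and $\hat A_u(s,s)=\frac12\langle Cs,Cs\rangle$. The equations $\hat A_u(s',s)=\langle Cs',X\rangle$ read
$$s_j=(I-R_j)\Big(X-\sum_{l>j}s_l\Big),$$
so their solution satisfies $X-Cs=U_0X$.

In coordinates, write the skew part of $\hat A_u$ as $s'\cdot\Gamma(u)s-s\cdot\Gamma(u)s'$. Replace $\Gamma$ by a nearby polynomial, which changes $X-Cs$ arbitrarily little. Take a circuit with inputs $s$ and outputs $g=\Gamma(u)s$. On the space of all $(\xi,\zeta)$ put $Z_0r=Cs$ and
$$\bar A_u(r',r)=\tfrac12\langle Cs',Cs\rangle+s'\cdot g-s\cdot g'+\Sigma_{c(u)}(r',r).$$
Consider the equations $\bar A_u(r',r)=\langle Cs',X\rangle$. Testing against multipliers gives $B\xi=0$. Testing against solutions of $B\xi'=0$ then gives the equations for $\hat A_u$. Tests with zero inputs determine $\zeta$. Hence $\bar A_u$ is nondegenerate and has the same frame as $\hat A_u$.

Start from $A_0=\bar A_{u=0}$ and divide each axis into $M$ equal intervals. In each interval of axis $i$, run one loop for every copy of $u_i$, with $\tau=0$ and $\alpha=\mu=(4M)^{-1/2}$. Give these moves equal lengths, and use a zero move if $u_i$ has no copies. By Lemma 5, $Z\to Z_0$ and $A\to\bar A_u$ uniformly as $M\to\infty$. So the frames converge. ∎

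### B.2. Step 2

We follow a convex combination of $2^N$ local affine models of the target, using two base points for each coordinate. A base point is moved only while its weight is exactly zero. Weight is transferred only between models that nearly agree. These two rules keep the speeds positive independently of the complexity of the target.

**Parameters.** Given $\varepsilon>0$, we choose in order:

1. a large integer $n$, and $\gamma=n^{-2}$;
2. a polynomial $p$ with $|p-\Psi_0|<\varepsilon/2$ and $|\partial_ip-\partial_i\Psi_0|\le\gamma$;
3. by Step 1, a system on a space $\mathcal F$, with data $Z^f,A^f,\Lambda^f,U^f$ and $\|U^f-U_0\|\le\gamma$;
4. a small $\delta$, with $1/\delta$ an integer, such that each *cell* $[k\delta,(k+1)\delta]$ of each axis lies in one move of that system;
5. a large integer $M$.

Constants in $O(\cdot)$ depend only on $N$, $q$ and $\sup\|U_0\|$. The symbol $o(1)$ refers to $M\to\infty$ with the earlier choices fixed, uniformly in $u$. "Bounded" means uniformly in $u$ and $M$.

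**The circuit.** Its only input is $\xi_\emptyset=\omega$. For each $1\le i\le N$ and each binary word $w$ of length $i-1$, impose
$$\xi_{w0}=(1-\rho_w)\xi_w,\qquad\xi_{w1}=\rho_w\xi_w.$$
We call these variables the *tree*, and the words of length $N$ its *leaves*.

Introduce real parameters $\sigma_{ij},\kappa_{ij}$ for $j\in\{0,1\}$. For each leaf $w$, attach a separate subcircuit, its *table*, which multiplies $\xi_w$ by
$$p_w=p(\sigma_{1w_1},\dots,\sigma_{Nw_N})\quad\text{and}\quad h_w=-\tfrac14\langle p_w,p_w\rangle+\sum_i\kappa_{iw_i}.$$
The nonconstant coefficients of this table are copies of the $\sigma_{iw_i}$ and $\kappa_{iw_i}$. The final outputs are $g=\sum_w\xi_wp_w\in V$ and $h=\sum_w\xi_wh_w$. Sums over $w$ always run over leaves.

Define the covectors $\omega_{i1}=\sum_{w_i=1}\xi_w$ and $\omega_{i0}=\omega-\omega_{i1}$. Side $j$ of direction $i$ is *idle* if $\rho_w=1-j$ for all words of length $i-1$. On a solution of the circuit, $\omega_{ij}$ then vanishes, as do all variables in the tables with $w_i=j$. Initially all $\rho,\sigma,\kappa$ are zero. Let $\Sigma_0$ be the initial skew form.

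Let $\mathcal E$ consist of the triples $r=(s,\xi,\zeta)$ with $s\in\mathcal F$. Set $Z_0r=Z_0^fs+g$ and
$$A_0(r',r)=A_0^f(s',s)+\langle g',Z_0^fs+\tfrac12g\rangle+(h\wedge\omega+\Sigma_0)(r',r).$$
Then $A_0(r,r)=\frac12\langle Z_0r,Z_0r\rangle$, as required.

**The controls.** A *stride* with covector $\beta$ is the pair of moves $[+,\beta/2],[-,\beta/2]$. It changes $Z_i$ and $A$ exactly as the straight segment with increment $T_i\otimes\beta$ would. Each cell of axis $i$ is filled with four phases.

(a) *Frame.* If the frame system has controls $X_i^\pm$ and $\beta^f$ on this cell, make the moves $[\pm,\delta\beta^f+\delta\omega/8]$ and $[\mp,\delta\omega/8]$.

(b) *Update.* Let $j$ be the idle side, let $J$ be the total number of copies of $\sigma_{ij}$ and $\kappa_{ij}$, and put $\tau=\delta/(16M(J+1))$. Perform $M$ rounds. A round starts with a stride with covector $4\tau\omega-(\delta/M)\omega_{ij}$. It continues with one loop for each copy $c_{kl}$, with $a=\alpha\xi_l$, $b=\mu\zeta_k$ and $\mu=M^{-3/2}$. Here $\alpha$ is chosen to bring the copy to the current value of its parameter, defined below.

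(c) *Transfer.* For each word $w$ of length $i-1$, run $n$ loops with
$$\tau=\frac{\delta}{2^{i+3}n},\qquad a=\frac\tau2\,\xi_w,\qquad b=\mu(\zeta_{w1}-\zeta_{w0}),\qquad\mu=\pm\frac{2^{i+2}}\delta.$$
Each loop changes $\rho_w$ by $\pm1/n$. Choose the sign so that the other side becomes idle.

(d) *Update.* Repeat (b) for the new idle side.

A *block* is a loop, a stride, or the pair of moves in (a). Write $Z_i=Z_i^f+W_i$, where $W_i$ acts on $(\xi,\zeta)$, and put $W=\sum_iW_i$. At the ends of blocks,
$$W_i=T_i\otimes(o_{i0}\omega_{i0}+o_{i1}\omega_{i1}),\qquad o_{ij}=t_i-\sigma_{ij}. \tag{4}$$
Here $t_i$ starts at zero. It gains $\delta/4$ in (a) and $4\tau$ in every other block, so it gains $\delta/4$ in each phase. The parameter $\sigma_{ij}$ gains $\delta/M$ in each stride for side $j$. Interpolate both linearly across blocks, and define
$$\kappa_{ij}=\tfrac12\int(o_{i0}+o_{i1})\,d\sigma_{ij}. \tag{5}$$
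Thus $|o_{ij}|\le\delta$, and $W_i=0$ at the ends of cells. The parameter $\kappa_{ij}$ changes only while side $j$ is idle. In update loops $|\alpha|\le M^{1/2}$, and every copy is always within $o(1)$ of its parameter.

**The state equations.** Fix $u$, together with a current block in each direction. The frame data are evaluated at the point reached by the phases (a), whose coordinates lie in the same cells as those of $u$.

While $Z_i^f$ changes, both $dZ_i^f$ and $W_i$ take values in the same null line. Hence integration by parts in (1) gives
$$\begin{aligned}A(r',r)={}&A^f(s',s)+\langle Z^fs',Wr\rangle+\langle g',\tfrac12g+Z^fs+Wr\rangle\\&+(h\wedge\omega+\Sigma_0+\mathcal I)(r',r),\end{aligned}$$
where $\mathcal I(r',r)=\sum_i\int_0^{u_i}\langle W_ir',dW_i\,r\rangle$. We test $A(r',r)=0$ against the three kinds of vectors in $\ker\omega$.

Testing against $s'$ gives
$$s=-\Lambda^fWr,\qquad Z^fs+Wr=U^fWr,\qquad Zr=g+U^fWr. \tag{6}$$

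For a multiplier $\zeta'$, the vector $W_i\zeta'$ vanishes outside loops. Inside a loop it equals $\chi_i\,b(\zeta')X_i^-$, with $\chi_i\in[0,1]$. Only third moves contribute to $\mathcal I(\zeta',r)$, and we obtain exactly
$$(\Sigma_0+\mathcal I)(\zeta',r)=\zeta'\cdot B\xi. \tag{7}$$
Here $B$ has the current coefficients, each of which changes linearly during the third moves of its loops. So $\xi$ solves the circuit. If $\omega(r)=1$, its tree variables lie in $[0,1]$ and its leaf variables sum to one.

Finally, test against $\xi'$ with $\omega(\xi')=0$. Using (6), (7) and $\mathcal I(\xi',\zeta)+\mathcal I(\zeta,\xi')=\langle W\xi',W\zeta\rangle$, we get
$$\zeta\cdot B\xi'=\Phi(\xi')+\langle(U^f)^{-1}g'+W\xi',\,W\zeta\rangle, \tag{8}$$
where
$$\Phi(\xi')=\langle g',\tfrac12g+U^fW\xi\rangle+h'\omega(\xi)+\mathcal I(\xi',\xi).$$

Let $\bar W_j$ be the value of $W_j$ at the start of its current block. Put $\bar W=\sum_j\bar W_j$ and
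$$\Delta_j=W_j-\bar W_j,\qquad D(\xi')=(U^f)^{-1}g'+\bar W\xi'.$$
For each direction $i$ that is currently in a loop, with data $b_i$ and $\mu_i$, put $Y_i=b_i(\zeta)/\mu_i$. Since $B$ is unit triangular on $\{\omega=0\}$, there is a unique $\xi^i$ with $\omega(\xi^i)=0$ and $\zeta\cdot B\xi^i=Y_i$ identically in $\zeta$. These vectors are bounded. Equation (8) gives a linear system of size at most $N$:
$$Y_i=\Phi(\xi^i)+\sum_j\mathsf C_{ij}Y_j,\qquad\mathsf C_{ij}=\chi_j\mu_j\langle D(\xi^i)+\Delta_j\xi^i,X_j^-\rangle. \tag{9}$$

**The main estimate.** Let $\xi$ be the solution of the circuit with input one. We claim that if direction $i$ is in a transfer phase, then
$$D(\xi^i)=O(\gamma\delta)+o(1),\qquad\Phi(\xi^i)=O(\gamma\delta^2)+o(1). \tag{10}$$

Write $\xi'=\xi^i$. This vector comes from inserting $+1$ and $-1$ at two sibling nodes of the tree. Its tree variables lie in $[-1,1]$, and
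$$\sum_w\xi'_w=0,\qquad\sum_w|\xi'_w|\le2.$$
Evaluate $t,\sigma,\kappa,o$ at the starts of the current blocks, and put $z_w=\sum_jo_{jw_j}T_j$. By (4),
$$z:=\bar W\xi=\sum_w\xi_wz_w,\qquad z':=\bar W\xi'=\sum_w\xi'_wz_w.$$
Up to $o(1)$, the outputs $g,g',h'$ are the corresponding sums of the $p_w$ and $h_w$. We omit $o(1)$ terms until (10) is proved.

For small $\delta$, Taylor's theorem gives $p_w+U^fz_w=p(t)+O(\gamma\delta)$. Therefore
$$g+U^fz=p(t)+O(\gamma\delta),\qquad g'+U^fz'=O(\gamma\delta),\qquad |g'|+|z|=O(\delta). \tag{11}$$
This proves the bound on $D$.

Let $\bar{\mathcal I}$ be the part of $\mathcal I(\xi',\xi)$ that comes from completed blocks. The forms $a\wedge b$ vanish on $(\xi',\xi)$. By Lemma 5, we may thus compute $\bar{\mathcal I}$ along the polygon (4). On that polygon,
$$W_j\xi'=(o_{j1}-o_{j0})\,\omega_{j1}(\xi')\,T_j,\qquad W_j\xi=\big(o_{j0}+(o_{j1}-o_{j0})\,\omega_{j1}(\xi)\big)T_j.$$
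Integration gives
$$\bar{\mathcal I}=\tfrac12\langle z',z\rangle+\sum_j\Theta_j\,\omega_{j1}(\xi'),\qquad\Theta_j=\tfrac12\int(o_{j0}\,do_{j1}-o_{j1}\,do_{j0}).$$
The choice (5) ensures that
$$\Theta_j+\tfrac14(o_{j1}^2-o_{j0}^2)+\kappa_{j1}-\kappa_{j0}=0. \tag{12}$$
Indeed, the left side starts at zero, and its differential is
$$\tfrac12(o_{j0}+o_{j1})\,d(o_{j1}-o_{j0}+\sigma_{j1}-\sigma_{j0})=0.$$

Set $\bar\Phi=\langle g',\frac12g+U^fz\rangle+h'+\bar{\mathcal I}$. By (11) and $\sum_w\xi'_w=0$,
$$\begin{aligned}\bar\Phi&=\tfrac12\langle g',g+U^fz\rangle+\tfrac12\langle g'+U^fz',U^fz\rangle+h'+\sum_j\Theta_j\omega_{j1}(\xi')\\
&=\sum_w\xi'_w\Big(-\tfrac14\langle p_w-p(t),p_w-p(t)\rangle+\sum_j(\kappa_{jw_j}+w_j\Theta_j)\Big)+O(\gamma\delta^2).\end{aligned}$$
The inner product in the last line equals $-\sum_jo_{jw_j}^2+O(\gamma\delta^2)$. By (12), the expression in large parentheses is therefore independent of $w$ up to $O(\gamma\delta^2)$. Hence $\bar\Phi=O(\gamma\delta^2)$.

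The unfinished blocks contribute
$$\Phi(\xi')-\bar\Phi=\sum_j\langle D(\xi'),\Delta_j\xi\rangle+\sum_j\int\langle\Delta_j\xi',d\Delta_j\,\xi\rangle. \tag{13}$$
Over the current block in direction $j$ we have the following bounds.

| Phase | Total variation of $\Delta_j\xi$ | Size of $\Delta_j\xi'$ |
|---|---|---|
| frame | $O(\delta)$ | $0$ |
| transfer | $O(\delta/n)$ | $O(\delta/n)$ |
| update | $O(\delta/M)$ | a bounded multiple of $M^{1/2}$ |

The last row uses idleness: both $a(\xi)$ and the weight of the idle side are exactly zero. So (13) is $O(\gamma\delta^2+\delta^2/n^2)+o(1)$. Since $\gamma=n^{-2}$, this proves (10).

If instead direction $i$ is in an update loop, then $\xi^i$ vanishes on the tree. The table and (13) still apply, and they show that $D(\xi^i)$ and $\Phi(\xi^i)$ are bounded.

**Regularity.** All entries of $\mathsf C$ are bounded. The columns belonging to update loops are $o(1)$, because $\mu_j=M^{-3/2}$ there. If $i$ and $j$ are both in transfer phases, then (10) and the table give $\mathsf C_{ij}=O(1/n)+o(1)$.

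For large $n$, the matrix $I-\mathsf C$ is therefore block triangular up to $o(1)$, with diagonal blocks near the identity. For large $M$ it has a bounded inverse.

Suppose that $r\in\ker\omega$ solves the tested equations. Then $\xi=0$ by (7), $Y=0$ by (9), $\zeta=0$ by (8), and $s=0$ by (6). So the system is regular.

For its state, (9) shows that all $Y_i$ are bounded. In transfer phases, (9) and (10) give $Y_i=O(\gamma\delta^2)+o(1)$.

**The speeds.** In a transfer loop,
$$0\le a(r)\le\tau/2,\qquad|b(r)|=O(\delta/n^2)+o(1)<\tau$$
for large $n$ and then large $M$, because $\tau=\delta/(2^{i+3}n)$. In an update loop, $a(r)=0$ and $|b(r)|=M^{-3/2}|Y_i|<\tau$ for large $M$. The moves of a stride have speed $2\tau$.

These bounds also give $Wr=O(\delta)$. By (6), $|s|$ is at most $\delta$ times a constant independent of $\delta$ and $M$. Hence the speeds in (a) are positive for small $\delta$. Equations (6) and (11) also give $\Psi=p(u)+O(\delta)+o(1)$, so we can arrange $|\Psi-\Psi_0|<\varepsilon$.

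All speeds are now positive, except that the third moves of loops are only known to have nonnegative speed.

**Strict positivity.** Fix all the parameters, and number the circuit variables $\xi_1,\dots,\xi_S$ in triangular order. For small $\varsigma>0$, give each loop with $a=\alpha\xi_l$ the value $\theta=\varsigma^{S+1-l}$. By continuity this preserves regularity, the approximation, and the positivity of all speeds that were already positive.

Testing (1) against multipliers still involves only third moves. It now says that $(B\xi)_k$ is a linear combination, with bounded coefficients, of the values $\theta$ of the loops whose $b$ involves $\zeta_k$. Those loops have $l<k$, so $|(B\xi)_k|\le C\varsigma^{S+2-k}$, with $C$ independent of $\varsigma$.

By triangularity, $\xi_l$ changes by at most $C'\varsigma^{S+2-l}$. The speed $2\alpha\xi_l+\theta$ of a third move is therefore at least $(1-C''\varsigma)\theta$. This is positive for small $\varsigma$. ∎

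### B.3. Step 3

Replace each jump of $(\varphi_i,\beta_i)$ by linear interpolation over a short interval. As these intervals shrink, $X_i(\varphi_i)\otimes\beta_i$ converges in $L^1$. So $Z$ and $A$ converge uniformly, regularity persists, and $r$, $U$ and $\Psi$ converge uniformly.

Near a former jump, $\beta_i$ is a convex combination of two covectors. Each of them is positive on the original state along the corresponding coordinate hyperplane. By compactness, all $H_i$ are positive once the intervals are short enough.

Finally, approximate the resulting continuous controls by their Bernstein polynomials. This keeps $\varphi_i\in[0,\pi]$. For large degree it also keeps the system regular and all $H_i$ positive. ∎
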